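# Profitability Without Equilibrium Selection in Bidirectional Timely Gossip Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider a server that samples a time-varying event at rate $\beta$ and sells updates to users who also gossip over an arbitrary finite bidirectional network with symmetric link probabilities. A user subscribes only if gossip cannot keep its expected version age below $L$ times that of a subscriber. Equilibria of this game can differ greatly in size, and existing solutions, which treat particular topologies, grant the server the best one. We show that faster sampling replaces this assumption. Fix $L$ and the smallest link probability, and let $\beta\to0$. Uniformly over networks, every outcome that meets the age constraints at rate $(2+O(\sqrt\beta))\beta$ has at least as many subscribers as the best equilibrium at rate $\beta$, even if the users collude. The factor $2$ is optimal. With ages averaged over time, periodic sampling at rate $(1+O(\sqrt\beta))\beta$ gives the same guarantee. The server can attain these guarantees in randomized polynomial time without knowing the best equilibrium. For arbitrary link probabilities and $\beta\le1/17$, the rate $9\beta/(1-8\beta)$ suffices. We also find the asymptotic subscriber density of the best periodic equilibrium on grids of every dimension.

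## I. Introduction

We consider an event that acquires a new version with probability $p_e$ in each timeslot. A server samples the event with probability $\beta$ in each timeslot and forwards its latest version to its subscribers. A set $\mathcal N$ of $n\ge2$ users forms a connected undirected graph. In each timeslot, user $i$ sends its version to neighbor $j$ with probability $p_{ij}=p_{ji}>0$, independently of everything else, and each user keeps the freshest version it has seen. Timeliness is measured by the version age [1], the number of versions by which a user trails the event. A user tolerates an expected age below $L>1$ times that of a subscriber, and subscribes only when gossip does not achieve this. The server trades the number of subscribers against the cost of sampling.

Kaswan, Bastopcu, Ulukus, Etesami and Başar introduced this Stackelberg game. They analyzed directed lines, directed trees and stars in [2], and bidirectional lines and fully-connected networks in [3]. Both papers assume that the users play the equilibrium that the server prefers, and both mention the worst equilibrium as an alternative. The choice matters. On the line, the spacing of subscribers in periodic equilibria varies by a factor of about two [3, Lemma 5]. On a star, an equilibrium with one subscriber can coexist with one in which almost everybody subscribes [2].

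In this respect, we ask how much of the server-preferred profit can be secured on a general network when the server has no say in the users' choice. Let
$$p=\min p_{ij},\qquad \sigma=\frac{1-p}{p},\qquad \varepsilon=4\beta+20\sqrt{\frac{\sigma\beta}{L-1}},\tag{1}$$
where the minimum is over links, and suppose that $\varepsilon\le1/2$. We prove that at rate $2\beta/(1-\varepsilon)$, the users cannot meet their age constraints with fewer subscribers than the best equilibrium has at rate $\beta$. The bound does not depend on the size or topology of the network, and no subscriber is lost. Periodic sampling roughly halves the age of a subscriber, so it achieves the same at rate $\beta/(1-\varepsilon)$. A linear program lets the server find such a rate efficiently. The factor $2$ is optimal, and no finite factor works for directed networks.

This comparison is in the spirit of Bulow and Klemperer [4] and Roughgarden and Tardos [5], where extra resources substitute for control. In a different public goods game, Feldman et al. [6] compare worst and best equilibrium revenues on the complete graph, and show that the comparison fails on general graphs. For $p=1$, our comparison reduces to the classical packing and covering argument for the $k$-center problem [7]. Ceccarello et al. [8] carry that argument to uncertain graphs when each node is served by a single center. In gossip, a user can be kept fresh by many subscribers, none of which is individually close to it. The main difficulty is to count such users together with those who rely on one subscriber, without any loss in the count.

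Our tools include the first passage representation of age, established for Poisson gossip by Maranzatto and Michelen [9], and a variance argument of Aldous [10]. We prove the discrete-time forms that we need. The idea of scanning users in an order given by a linear program comes from clustering algorithms such as [11].

## II. Age Analysis and Game Formulation

### A. Average Age Analysis at the Users

Each transmission takes one timeslot. Let $x_i$ be the long-term expected age of user $i$, and $x_{\rm sub}$ that of a subscriber. Bernoulli sampling gives $x_{\rm sub}=p_e(1+\beta^{-1})$ [3, (3)].

We also allow the server to sample once every $D$ timeslots, that is, at rate $1/D$. Expected ages are then averaged over time. The server's expected age cycles through $p_e,2p_e,\dots,Dp_e$, and a subscriber is one timeslot further behind, so $x_{\rm sub}=p_e(D+3)/2$.

Give each link $\{i,j\}$ an independent geometric weight on $\{1,2,\dots\}$ with parameter $p_{ij}$. For sets $A,B$ of users, let $T(A,B)$ be the least weight of a path between them, with $T(A,\emptyset)=\infty$. Define
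$$f(A,B)=\mathbb E\,T(A,B),\qquad B_i(t)=\{j:T(i,j)\le t\}.$$
Both $T$ and $f$ are symmetric and nonincreasing in each set. By memorylessness, $A_t=\{j:T(A,j)\le t\}$ is a Markov chain, which we call the *growth chain from $A$*. In one step, each $j\notin A_t$ joins independently with probability $1-\prod_{i\in A_t}(1-p_{ij})$, where $p_{ij}=0$ for non-links.

**Lemma 1.** *If the set of subscribers is $S\neq\emptyset$, then $x_i=x_{\rm sub}+p_ef(i,S)$.*

**Proof:** Start all nodes with the same version. No user is ever fresher than the subscribers. If a set $A$ contains no subscriber, its freshest version at time $t$ is the freshest version at time $t-1$ among $A$ and the users who transmit to $A$ in that timeslot.

Iterating backward from $\{i\}$ produces a copy of the growth chain, independent of the event and the sampling. Let $\tau$ be its hitting time of $S$, truncated at $t$. At time $t$, user $i$ holds the version that the subscribers held at time $t-\tau$. Given $\tau$, its expected age is thus $p_e\tau$ plus the expected subscriber age at time $t-\tau$. The latter is bounded, so dominated convergence gives the claim, both for limits and for time averages. ∎

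**Lemma 2.** *Let $A,B,C$ be nonempty, let $t\ge0$ be an integer, and let $\tau$ be an integrable stopping time of the growth chain from $A$. Then:*

*(a) $f(A,B)\,\mathbb P(T(A,B)\le\tau)\le\mathbb E\tau$.*

*(b) $f(A,B)\le f(A,C)+\max_{c\in C}f(c,B)$.*

*(c) $1/f(A,B\cup C)\le1/f(A,B)+1/f(A,C)$ if $A$ is disjoint from $B\cup C$.*

*(d) $\mathbb P\big(T(A,C)\le t,\ T(A,B)\le2t\big)\ge\mathbb P(T(A,C)\le t)\,\min_{c\in C}\mathbb P(T(c,B)\le t)$.*

**Proof:** Restart the chain at time $\tau$. Since $A_\tau\supseteq A$,
$$f(A,B)\le\mathbb E\tau+\mathbb P(T(A,B)>\tau)f(A,B),$$
which is (a). Restarting at time $T(A,C)$, when the chain contains a member of $C$, gives (b) and (d). For (c), take $\tau=T(A,B\cup C)$. At least one of $T(A,B)\le\tau$ and $T(A,C)\le\tau$ holds, and (a) bounds both probabilities. ∎

With $1/\infty=0$, part (c) also holds when $B$ or $C$ is empty. Next, define
$$w(r)=\min\{r,\sqrt{\sigma r}\},\qquad \Psi(s)=\min\{26s,\ s+5\sqrt{\sigma s}\}.$$

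**Lemma 3.** *Let $T=T(A,B)$ and $f=f(A,B)$, with $A,B$ nonempty.*

*(a) If $f<r$, then $\mathbb P(T\ge r+5w(r))\le1/26$.*

*(b) If $\mathbb P(T\le s)\ge1/26$ for an integer $s$, then $f\le\Psi(s)$.*

**Proof:** We follow the martingale argument of [10]. The process $W_t=f(A_t,B)+\min\{t,T\}$ is the conditional expectation of $T$ given the chain up to time $t$. On $\{T>t\}$, the decrement $\xi_t=f(A_t,B)-f(A_{t+1},B)$ therefore has conditional mean $1$. It lies in $[0,f]$ by monotonicity.

We claim that also $\xi_t\le1/p$. Fix a possible transition $A'\to A''$, and draw new weights. A lightest path from $A''$ to $B$ can be chosen without looking at the links inside $A''$. If it starts outside $A'$, prepend a link from $A'$ to its starting point. That link lies inside $A''$, so its conditional mean weight is at most $1/p$. Hence $f(A',B)\le f(A'',B)+1/p$.

It follows that $W_{t+1}-W_t$ has conditional variance at most $\min\{f,1/p\}-1\le\min\{f,\sigma\}$ on $\{T>t\}$, and zero otherwise. Summing over $t$ gives
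$$\operatorname{Var}T\le w(f)^2,\qquad \operatorname{Var}W_s\le\sigma s.$$

Cantelli's inequality bounds the probability of a one-sided deviation of at least $a>0$ by $v/(v+a^2)$, where $v$ is the variance. Applied to $T$, it gives (a). For (b), Lemma 2(a) gives $f\le26s$. Further, $T\le s$ implies $W_s\le s$. If $f>s+5\sqrt{\sigma s}$, Cantelli's inequality gives this event probability less than $1/26$. ∎

### B. Game Formulation between the Server and Users

The age compatibility (AC) constraint of [2], [3] is $x_i<Lx_{\rm sub}$. By Lemma 1, it reads $f(i,S)<\theta$, where the *threshold* is
$$\theta=(L-1)(1+\beta^{-1})\qquad\text{or}\qquad\theta=(L-1)(D+3)/2\tag{2}$$
for Bernoulli or periodic sampling, respectively. The server commits to a sampling policy, and the users then settle on a fixed set $S$ of subscribers. The server's utility is $|S|/n-c(\text{rate})$, where $c$ is increasing.

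Write $\rho(S)=\max_if(i,S)$. We call $S$ *feasible* if $\rho(S)<\theta$, and *separated* if $f(i,S\setminus\{i\})\ge\theta$ for all $i\in S$. The user equilibria, called AC-stable in [2], [3], are exactly the sets that are both feasible and separated.

Our guarantees hold for all feasible sets. These always exist, since $\mathcal N$ is feasible. They include every equilibrium, as well as the outcome in which the users jointly buy as few subscriptions as possible. We therefore need not assume that an equilibrium exists at each rate.

For $2\le k\le n$, define
$$r_k=\min_{|S|=k-1}\rho(S),\qquad \theta_k=\max_{|P|=k}\ \min_{i\in P}f(i,P\setminus\{i\}).\tag{3}$$
All feasible sets have at least $k$ members if and only if $\theta\le r_k$. Subsets of separated sets are separated, so an equilibrium with at least $k$ members requires $\theta\le\theta_k$. Our task is thus to bound $\theta_k$ in terms of $r_k$.

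## III. General Bidirectional Networks

### A. A Bound for Arbitrary Link Probabilities

**Theorem 1.** *For every finite connected bidirectional network with symmetric link probabilities and every $2\le k\le n$, we have $\theta_k<9r_k$.*

**Proof:** Let $P$ be separated at threshold $\theta>0$, with $|P|\ge2$, and let $\rho(S)\le\theta/9$. It suffices to show that $|P|\le|S|$.

Call $i\in P$ *attached* if $f(i,s)<\theta/2$ for some $s\in S$, and choose one such $s$ for each attached user. Two users $i,j$ cannot choose the same $s$, since Lemma 2(b) would give $f(i,j)<\theta$. Let $S_0$ be the set of chosen subscribers, and $S_1=S\setminus S_0$. It remains to show that at most $|S_1|$ members of $P$ are unattached.

Fix an unattached $i$. Then $i\notin S$, and $f(i,s)\ge\theta/2$ for all $s\in S$. Each $s\in S_0$ has $f(s,P\setminus\{i\})<\theta/2$, so Lemma 2(b) gives $f(i,S_0)\ge\theta/2$. Applying Lemma 2(c) twice,
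$$\frac1{f(i,S_1)}\ge\frac7\theta,\qquad\frac1{f(i,S_1\setminus\{s\})}\ge\frac5\theta\quad\text{for all }s\in S_1.$$
In particular, $|S_1|\ge2$. For $\ell=1,2$, let $\tau_\ell$ be the first time at which $B_i(t)$ contains at least $\ell$ members of $S_1$. Then $\mathbb E\tau_1\le\theta/7$, and restarting at $\tau_1$ gives $\mathbb E\tau_2\le\theta/7+\theta/5$.

Say that $i$ *owns* $s$ if $T(i,s)<T(j,s)$ for every other $j\in P$. If $T(i,P\setminus\{i\})>2\tau_\ell$, the triangle inequality shows that $i$ owns at least $\ell$ members of $S_1$. Since $2\tau_\ell$ is a stopping time, Lemma 2(a) gives this event probability at least $1-2\mathbb E\tau_\ell/\theta$. The expected number of members of $S_1$ owned by $i$ is therefore at least
$$2-2\Big(\frac17+\frac17+\frac15\Big)=\frac{36}{35}>1.$$
Each subscriber has at most one owner, so summing over unattached users completes the proof. ∎

### B. A Linear Program between Feasible and Separated Sets

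In the preceding proof, a user has either one subscriber that is usually close, or two that are close by chance. We now turn this alternative into a linear program, which gives the sharp constant and an algorithm.

Let $t_{\max}=\lceil26n/p\rceil$. Draw $M$ independent copies of the link weights, and write $\hat{\mathbb P}$ and $\hat{\mathbb E}$ for empirical probabilities and means. For a vector $z$, write $z(A)=\sum_{j\in A}z_j$. Call the sample *accurate* if
$$\big|\hat{\mathbb E}\min\{2,z(B_i(t))\}-\mathbb E\min\{2,z(B_i(t))\}\big|\le0.001\tag{4}$$
for all users $i$, all integers $0\le t\le2t_{\max}$, and all $z\in[0,\infty)^{\mathcal N}$.

A sample of size $M=O(n\log n+\log(1/(p\zeta)))$ is accurate with probability at least $1-\zeta$. Indeed, truncating the coordinates of $z$ at $2$ changes nothing, and rounding them to multiples of $1/(4000n)$ changes each mean by at most $1/4000$. It then suffices to apply Hoeffding's inequality with error $1/2000$ to each of the $n(2t_{\max}+1)(8000n+1)^n$ remaining cases.

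Fix an accurate sample. From now on, $\mathbb P$ and $\mathbb E$ refer to new weights, independent of this sample. Taking $z=2\cdot\mathbf 1_A$ in (4) shows that each $\mathbb P(T(i,A)\le t)$ is estimated within $0.001$.

Fix an integer $0\le t\le t_{\max}$, write $B_i=B_i(t)$, and define the *core* of user $i$ by
$$C_i=\{j:\hat{\mathbb P}(T(i,j)\le t)\ge1/2\}.$$
Note that $i\in C_i$. Let $\Lambda(t)$ be the minimum of $y(\mathcal N)$ over $y\in[0,\infty)^{\mathcal N}$ and $\delta\in[0,1]^{\mathcal N}$, subject to
$$y(C_i)\ge1-\delta_i,\qquad\hat{\mathbb E}\min\{2\delta_i,\ y(B_i\setminus C_i)\}\ge\tfrac75\delta_i\qquad\text{for all }i.\tag{5}$$
Thus, a user whose core lacks mass $\delta_i$ must, on average, find somewhat more than $\delta_i$ in the rest of its ball. With one auxiliary variable for each user and each copy of the weights, (5) is a linear program of polynomial size.

We use two standard inequalities for finitely many independent Bernoulli variables [12, Ch. 2]. Harris's inequality states that two decreasing events are positively correlated. The van den Berg–Kesten (BK) inequality states that an increasing event of probability $q$ has $\ell$ disjoint witnesses with probability at most $q^\ell$. To apply them, represent each link weight as the time of the first success in its own sequence of trials. Then $\{T(A,B)\le t\}$ is an increasing event of the first $t$ trials on each link.

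**Lemma 4.** *If $\mathbb P(T(i,S)\le t)\ge25/26$ for every user $i$, then $\Lambda(t)\le|S|$.*

**Proof:** Take $y=\mathbf 1_S$. If $S$ meets $C_i$, then (5) holds for $i$ with $\delta_i=0$.

Otherwise, set $\delta_i=1$ and let $q(A)=\mathbb P(B_i\cap A=\emptyset)$. We have $q(S)\le1/26$, and $q(\{s\})\ge0.499$ for every $s\in S$. Harris's inequality gives $q(A\cup A')\ge q(A)q(A')$.

List the members of $S$, and let $S'$ be the shortest initial segment with $q(S')\le0.28$. Then $q(S')>0.499\times0.28$, so
$$q(S\setminus S')\le q(S)/q(S')<0.28.$$
The ball $B_i$ thus meets each of the disjoint sets $S'$ and $S\setminus S'$ with probability at least $0.72$. Hence $\mathbb E\min\{2,|S\cap B_i|\}\ge1.44$, and (4) gives (5). ∎

**Lemma 5.** *Let $(y,\delta)$ satisfy (5). Suppose that distinct users, labeled $1,\dots,m$, satisfy $\delta_1\le\dots\le\delta_m$ and*
$$\mathbb P\big(T(j,Q_j)\le2t\big)\le0.041\quad\text{for all }j\le m,\qquad Q_j=\{1,\dots,j-1\}.\tag{6}$$
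*Then $m\le y(\mathcal N)$.*

**Proof:** Each $c\in C_i$ satisfies $\mathbb P(T(c,i)\le t)\ge0.499$. The cores $C_1,\dots,C_m$ are disjoint, since a common member of $C_i$ and $C_j$ would give $\mathbb P(T(i,j)\le2t)\ge0.499^2$ by Lemma 2(d), contrary to (6).

*Step 1: Most balls avoid earlier balls and cores.* Call $j$ *clean* if $B_j$ is disjoint from $B_i\cup C_i$ for all $i<j$. Consider the events
$$H=\{T(j,Q_j)\le2t\},\qquad J=\{B_j\text{ meets }C_1\cup\dots\cup C_{j-1}\}.$$
If $j$ is not clean, then $H\cup J$ occurs. Lemma 2(d) gives $\mathbb P(H\cap J)\ge0.499\,\mathbb P(J)$. Therefore
$$\mathbb P(j\text{ is not clean})\le\mathbb P(H\setminus J)+\mathbb P(J)\le\frac{\mathbb P(H)}{0.499}<\frac1{12}.\tag{7}$$

*Step 2: Few clean balls enter a later core.* Let $Z_j$ be the number of clean $i<j$ whose balls meet $C_j$. Apply Lemma 2(d) to the growth chain from $Q_j$. By the symmetry of $T$ and (6),
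$$\mathbb P(T(Q_j,C_j)\le t)\le\frac{\mathbb P(T(Q_j,j)\le2t)}{0.499}<\frac1{12}.$$
The balls of clean users are pairwise disjoint, and a lightest path from $i$ to a member of $B_i$ stays in $B_i$. Thus, $Z_j\ge\ell$ implies that there are $\ell$ vertex-disjoint paths from $Q_j$ to $C_j$, each of weight at most $t$. The BK inequality gives $\mathbb P(Z_j\ge\ell)\le12^{-\ell}$, and so
$$\mathbb EZ_j\le1/11.\tag{8}$$

*Step 3: Counting mass.* Let each clean user $j$ claim an amount
$$a_j=\min\{2\delta_j,\ y(B_j\setminus C_j)\}$$
of the mass of $y$ in $B_j\setminus C_j$. Put $a_j=0$ if $j$ is not clean. For $\delta_j>0$, apply (4) to $z=y\mathbf 1_{\mathcal N\setminus C_j}/\delta_j$. Together with (5) and (7), this gives
$$\mathbb Ea_j\ge\Big(\frac75-0.001-\frac2{12}\Big)\delta_j,\tag{9}$$
which also holds when $\delta_j=0$.

Different users claim mass in disjoint balls. Mass in $C_j$ can be claimed only by the $Z_j$ earlier users counted in Step 2. Each such user $i$ claims at most $2\delta_i\le2\delta_j$; this is where the ordering is used. Adding the mass in the cores to the claimed mass outside them yields
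$$y(\mathcal N)\ge\sum_{j=1}^m\big(y(C_j)+a_j-2\delta_jZ_j\big).$$
Taking expectations and using (5), (8) and (9),
$$y(\mathcal N)\ge m+\Big(\frac25-0.001-\frac16-\frac2{11}\Big)\sum_{j=1}^m\delta_j\ge m.\qquad∎$$

### C. The Factor of Two

Define the increasing function
$$\Phi(r)=\min\{312\,r,\ 2r+28\sqrt{\sigma r}\}.$$
We have not optimized the constants other than $2$.

**Theorem 2.** *For every finite connected bidirectional network with symmetric link probabilities and every $2\le k\le n$,*
$$\theta_k\le2r_k+28\sqrt{\sigma r_k}.\tag{10}$$
*Moreover, a randomized algorithm finds, with probability at least $1-\zeta$, numbers $\hat r_k$ and sets $\hat S_k$ for all such $k$ that satisfy*
$$\hat r_k\le r_k,\qquad\theta_k\le\Phi(\hat r_k),\qquad|\hat S_k|\le k-1,\qquad\rho(\hat S_k)\le\Phi(\hat r_k).\tag{11}$$
*Its running time is polynomial in $n$, $\log(1/p)$ and $\log(1/\zeta)$, counting each draw of a link weight as one step.*

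**Proof:** Draw a sample and suppose that it is accurate. At $t=0$, we have $B_i=C_i=\{i\}$, so (5) forces $\delta=0$ and $\Lambda(0)=n$. Since $f(i,j)\le n/p$ for all $i,j$, Markov's inequality and Lemma 4, applied to a single subscriber, give $\Lambda(t_{\max})\le1$. Bisection therefore finds an integer $1\le u\le t_{\max}$ with
$$\Lambda(u-1)>k-1\ge\Lambda(u).\tag{12}$$
This does not require $\Lambda$ to be monotone. Define $\hat r_k$ by $\hat r_k+5w(\hat r_k)=u$. Then $u\le6\hat r_k$, and since $10+5\sqrt{12}<28$,
$$\Psi(2u)\le\Phi(\hat r_k).$$

First, suppose that $\rho(S)<\hat r_k$. Passage times are integers, so Lemma 3(a) gives $\mathbb P(T(i,S)\le u-1)\ge25/26$ for all $i$. By Lemma 4 and (12), $|S|>k-1$. This proves $\hat r_k\le r_k$.

Next, let $(y,\delta)$ be optimal in (5) at $t=u$, and suppose that $\theta_k>\Psi(2u)$. By Lemma 3(b), some set $P$ of $k$ users satisfies $\mathbb P(T(i,P\setminus\{i\})\le2u)<1/26$ for all $i\in P$. Condition (6) then holds in any order, in particular in order of nondecreasing $\delta_i$. Lemma 5 gives $k\le\Lambda(u)$, contradicting (12). Hence $\theta_k\le\Psi(2u)\le\Phi(\hat r_k)$.

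Finally, start with $\hat S_k=\emptyset$ and scan all users in order of nondecreasing $\delta_i$. Add $i$ to the current set whenever $\hat{\mathbb P}(T(i,\hat S_k)\le2u)\le0.04$. The added users satisfy (6), so Lemma 5 gives $|\hat S_k|\le\Lambda(u)\le k-1$. Every other user has $\mathbb P(T(i,\hat S_k)\le2u)>0.039>1/26$, so Lemma 3(b) gives $\rho(\hat S_k)\le\Psi(2u)$.

This proves (11). Since an accurate sample exists, $\theta_k\le\Phi(\hat r_k)\le\Phi(r_k)$, which gives (10). ∎

Theorem 2 also solves a placement problem approximately. The best choice of $k-1$ subscribers has maximum age $x_{\rm sub}+p_er_k$. The set $\hat S_k$ respects the same budget and has maximum age at most $x_{\rm sub}+p_e\Phi(r_k)$. The ratio is bounded by an absolute constant, and is at most $2+o(1)$ as $\sigma/r_k\to0$.

### D. The Server's Strategy

**Theorem 3.** *Consider a finite connected bidirectional network with symmetric link probabilities. Let $P$ be an equilibrium under Bernoulli sampling at rate $\beta$, and let $\varepsilon$ be as in (1). Every feasible set has at least $|P|$ members under each of the following policies:*

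*(a) Bernoulli sampling at rate $9\beta/(1-8\beta)$, if $\beta\le1/17$.*

*(b) Bernoulli sampling at rate $2\beta/(1-\varepsilon)$, if $\varepsilon\le1/2$.*

*(c) Periodic sampling with $D=\lceil(1-\varepsilon)/\beta\rceil$, whose rate is at most $\beta/(1-\varepsilon)$, if $\varepsilon\le1/2$.*

**Proof:** The stated conditions ensure that all rates are at most $1$. Feasible sets are nonempty, so we may assume that $k=|P|\ge2$. Then $\theta=(L-1)(1+\beta^{-1})\le\theta_k$. The threshold in (a) equals $\theta/9$, which is less than $r_k$ by Theorem 1.

For (b) and (c), put $\varepsilon_0=\varepsilon-4\beta$, and let $\hat r_k$ satisfy (11). Either $\hat r_k\ge\theta/2$, or
$$\theta\le2\hat r_k+28\sqrt{\sigma\theta/2}\le2\hat r_k+\varepsilon_0\theta,$$
where we used $\theta\ge(L-1)/\beta$. In both cases,
$$\frac{\hat r_k}{L-1}\ge\frac{1-\varepsilon_0}{2\beta}=\frac{1-\varepsilon}{2\beta}+2.$$
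By (2), the threshold divided by $L-1$ equals $\frac{1-\varepsilon}{2\beta}+1$ in (b), and is at most $\frac{1-\varepsilon}{2\beta}+2$ in (c). Both thresholds are therefore at most $\hat r_k\le r_k$. ∎

The server does not need to know $P$ or $\beta$. For each $k\ge2$, it computes $\hat r_k$ and the smallest Bernoulli rate $\beta_k$ whose threshold is at most $\hat r_k$, if there is one. It then commits to the $\beta_k$ that maximizes $k/n-c(\beta_k)$. The proof above shows that, whenever (11) holds, its utility in *every* feasible outcome is at least
$$\frac{|P|}n-c\Big(\frac{2\beta}{1-\varepsilon}\Big).\tag{13}$$
This holds simultaneously for all rates $\beta$ with $\varepsilon\le1/2$ and all equilibria $P$ at those rates with $|P|\ge2$. It thus covers the server-preferred Stackelberg solution whenever that solution lies in this range. The case $|P|=1$ needs no guarantee, since every positive rate secures one subscriber.

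Using periods instead of Bernoulli rates, the same procedure secures
$$\frac{|P|}n-c\Big(\frac{\beta}{1-\varepsilon}\Big).\tag{14}$$
For fixed $L$ and $p$, we have $\varepsilon=O(\sqrt\beta)$, uniformly over networks. A periodic server thus obtains the server-preferred revenue of the Bernoulli game at asymptotically the same sampling rate.

## IV. Tree, Ring and Directed Networks

We next show that the factor $2$, the order of the error term in (10), and the use of bidirectional links are all necessary. Throughout this section, all links have the same probability $p$.

**Theorem 4.** *(a) Fix $p$, $L$, $k\ge2$ and $1\le a<2$. For arbitrarily small $\beta$, there is a tree with an equilibrium of $k$ subscribers at Bernoulli rate $\beta$ and an equilibrium of one subscriber at rate $a\beta$.*

*(b) Fix $p<1$. There are arbitrarily large rings on which $\theta_k\ge2r_k+0.3\sqrt{\sigma r_k}$ for some $k$, with $r_k\to\infty$.*

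*(c) For any integers $\ell,k\ge2$, there is a directed network with $p=1$ that has an equilibrium of $k$ subscribers at threshold $2\ell$ and an equilibrium of $\ell$ subscribers at threshold $2$.*

**Proof:** (a) Join $k$ paths of $\ell$ links at a common center. By the law of large numbers, the mean passage time from a leaf to the set of other leaves is $\theta=(2-o(1))\ell/p$ as $\ell\to\infty$. Every user has mean passage time at most $\ell/p$ to some leaf. Hence, the leaves form an equilibrium at the rate $\beta$ whose threshold is $\theta$. The threshold at rate $a\beta$ is at least $\theta/a$, which exceeds $\ell/p$ for large $\ell$. The center alone is then an equilibrium.

(b) Let $g(\ell)$ be the expected minimum of two independent sums of $\ell$ link weights. Each sum has mean $\ell/p$ and variance $\sigma\ell/p$. The central limit theorem and uniform integrability give
$$g(\ell)=\frac\ell p-(1+o(1))\sqrt{\frac{\sigma\ell}{\pi p}}.$$
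Take $n=2\ell(2\ell-1)$ and $k=2\ell$. Placing $k$ users at spacing $2\ell-1$ shows that $\theta_k\ge g(2\ell-1)$. Placing $k-1$ users at spacing $2\ell$ shows that $r_k\le g(\ell)\le\ell/p$, because the age between consecutive subscribers is largest at the midpoint [3, Lemma 1]. Thus,
$$\theta_k-2r_k\ge\Big(\frac{2-\sqrt2}{\sqrt\pi}+o(1)\Big)\sqrt{\frac{\sigma\ell}{p}}\ge0.3\sqrt{\sigma r_k}$$
for large $\ell$. Theorem 1 gives $r_k\to\infty$.

(c) Take a directed cycle on positions $0,\dots,2\ell-1$, and replace position $0$ by $k$ copies with the same incoming and outgoing links. Since $p=1$, the delay of a user is its directed distance from the subscribers. The $k$ copies form an equilibrium at threshold $2\ell$, and the $\ell$ odd positions form one at threshold $2$. ∎

Taking $k\gg\ell$ in (c) rules out any constant factor for directed networks. The factor $2$ is also a computational barrier, by the standard argument of [13]. For $p=1$, we have $r_k=1$ if the graph has a dominating set of size $k-1$, and $r_k\ge2$ otherwise. It is therefore NP-hard to find $\hat r$ with $\hat r\le r_k<2\hat r$, whereas (11) gives $\hat r_k\le r_k\le2\hat r_k$ in this case.

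## V. Grid Networks

At a fixed sampling rate, the gap between the best equilibrium and collusion depends on the topology. We determine it asymptotically for periodic subscription sets on the grid $\mathbb Z^d$ with common link probability $p$. Here, *periodic* means invariant under $h\mathbb Z^d$ for some $h>0$. Lemma 1 still applies, since the growth chain is finite at each time.

The shape theorem [14, Ch. 2] provides a norm $\mu$ on $\mathbb R^d$ such that $T(0,z)/\mu(z)\to1$ almost surely as $|z|\to\infty$ in $\mathbb Z^d$. In this section, distances are measured in $\mu$, and density means points per unit volume. Let $\Delta$ be the supremum of the densities of periodic sets in $\mathbb R^d$ with pairwise distances at least $1$. Let $\Gamma$ be the infimum of the densities of periodic sets with covering radius at most $1$. These are the sphere packing and covering constants of the norm $\mu$.

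**Theorem 5.** *Fix $d$ and $p$. Periodic equilibria on $\mathbb Z^d$ exist for all sufficiently large $\theta$. As $\theta\to\infty$, the supremum of their densities is $(\Delta+o(1))\theta^{-d}$, and the infimum of the densities of periodic feasible sets is $(\Gamma+o(1))\theta^{-d}$.*

**Proof:** Comparison with a fixed lattice path shows that $T(0,z)/\mu(z)$ is bounded in $L^2$, so $f(0,z)/\mu(z)\to1$. Let a set $A$ be at distance $R$ from $i$. Its nearest point bounds $f(i,A)$ from above. Fatou's lemma, applied to $R^{-1}\min_{\mu(z)\ge R}T(0,z)$, bounds it from below. Hence, uniformly in $A$,
$$f(i,A)=(1+o(1))R\quad\text{as }R\to\infty,\tag{15}$$
while $f(i,A)$ stays bounded for bounded $R$.

Consequently, separated sets have pairwise distances at least $(1-o(1))\theta$, and feasible sets have covering radius at most $(1+o(1))\theta$. This gives the upper bound for equilibria and the lower bound for feasible sets. For the matching feasible sets, scale a nearly optimal covering by a factor slightly below $\theta$ that makes its period an integer, round to $\mathbb Z^d$, and apply (15).

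To construct equilibria, fix $0<\eta<\Delta$. By slightly dilating a nearly optimal packing, obtain an $h\mathbb Z^d$-periodic set $X$ of density at least $\Delta-\eta$ whose pairwise distances all exceed $1$. While some point $v$ is at distance greater than $1$ from $X$, add $v+h\mathbb Z^d$ to $X$. A volume bound shows that this process stops. The final set has covering radius at most $1$. It consists of finitely many orbits, so its minimum distance $b$ is attained and $b>1$.

Fix $\lambda\in(1/b,1)$, scale $X$ by $\lfloor\lambda\theta h\rfloor/h$, and round all coordinates down. The resulting periodic subset of $\mathbb Z^d$ has pairwise distances at least $b\lambda\theta-O(1)$ and covering radius at most $\lambda\theta+O(1)$. By (15), it is separated and feasible for large $\theta$. Its density is at least $(\Delta-\eta)\theta^{-d}$, and $\eta$ is arbitrary. ∎

For $d=1$, we have $\mu(z)=|z|/p$, $\Delta=1/p$ and $\Gamma=1/(2p)$, in agreement with the factor of two in [3, Lemma 5].

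## VI. Conclusion

We studied the subscription game on arbitrary finite bidirectional gossip networks with symmetric link probabilities. Dividing the users' threshold by nine always makes the worst feasible outcome at least as large as the best original equilibrium. When the threshold is large relative to $(1-p)/p$, the required factor tends to two, which is optimal, and the server can compute a suitable rate in randomized polynomial time. At small sampling rates, periodic sampling supplies this factor at asymptotically no increase in rate. The best constant valid for all link probabilities lies between two and nine, and remains to be determined.
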